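# Backtesting hybrid quantile forecasts without estimation risk in stationary and explosive power GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-at-Risk backtests rest on the fact that violations of the true conditional quantile are independent coin tosses. Parameter estimation generally destroys this property, and the known corrections treat one type of statistic at a time. This paper corrects the forecast instead. We consider the first order asymmetric power GARCH model with known power, nonzero Lyapunov exponent, and i.i.d. innovations whose unknown density is smooth and positive near the target quantiles. We modify the hybrid quantile forecast by regressing on the gradient of the volatility filter over an expanding window, and by adding a random perturbation of smaller order than the estimation error. Given a first step estimator with almost sure error at most $t^{-3/8}$, the law of the entire infinite sequence of violations after date $R$, at finitely many fixed levels, converges in total variation to that of the true quantiles as $R\to\infty$. Thus all backtests based on the violations, including sequential ones, asymptotically keep their nominal size. Without the perturbation, the same holds up to date $R^{5/4-\varepsilon}$. In the explosive case, the unmodified hybrid forecast of a negative quantile lacks this property unless an explicit moment identity holds.

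## 1. Introduction

The GARCH family of Engle (1982) and Bollerslev (1986) is the usual starting point for forecasting Value-at-Risk (VaR), a conditional quantile of a financial return. One member that allows for leverage is the first order asymmetric power GARCH model of Pan et al. (2008):

$$
\epsilon_t=h_t^{1/\delta}\eta_t,\qquad h_t=\omega_0+\alpha_{0+}(\epsilon_{t-1}^+)^\delta+\alpha_{0-}(-\epsilon_{t-1}^-)^\delta+\beta_0h_{t-1}. \tag{1.1}
$$

Here $\delta>0$ is known, $x^+=\max(x,0)$, $x^-=\min(x,0)$, the $\eta_t$ are i.i.d. with unknown law, and $h_1\ge\omega_0$ is a constant. The long-run behaviour of the model depends on

$$
\gamma_0=E\log a_0(\eta_t),\qquad a_0(x)=\alpha_{0+}(x^+)^\delta+\alpha_{0-}(-x^-)^\delta+\beta_0 .
$$

A strictly stationary solution exists if $\gamma_0<0$, while $h_t$ grows exponentially if $\gamma_0>0$ (Francq and Zakoïan, 2013a).

Building on Zheng et al. (2018), Wang et al. (2019) developed a hybrid quantile estimator for this model that does not require stationarity. They refitted it on an expanding window and submitted the forecasts, for stationary and non-stationary series, to the backtests of Christoffersen (1998) and Engle and Manganelli (2004). Their theory does not cover this last step, which is our subject.

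A backtest examines the *hits*, that is, the indicators that the return fell below its forecast quantile. Its critical values treat the hits as i.i.d. Bernoulli variables. With estimated parameters, the conditional hit probability at date $t$ is wrong by an amount of order $t^{-1/2}$. These errors are persistent and not square summable, so they generally change the null distribution when the evaluation and estimation samples have comparable lengths. This is called estimation risk. The usual remedies adjust the variance of a given statistic, or replace it by a robust one (West, 1996; Escanciano and Olmo, 2010; Bontemps, 2019; Barendse et al., 2023). We ask whether an accurate estimated forecast can make all backtests of the hits valid at once.

This paper makes two contributions. First, we answer the question positively for model (1.1) with $\gamma_0\ne0$, under the regularity conditions of Section 3. Our forecast changes the regressors of the hybrid method and adds a small random perturbation. It needs neither a density estimate nor a parametric innovation law. As $R\to\infty$, no test can distinguish its hits after date $R$ from those of the true quantiles, even with infinitely many hits. The result follows from a general theorem, not tied to GARCH, on forecasts that have the expansion of an efficiently weighted quantile regression.

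Second, we draw the consequences for backtesting. Every test based on the hits has its nominal size asymptotically. So does the dynamic quantile test with asymptotically stationary, square integrable instruments, when the number of forecasts is $O(R)$. We also compute the distortion of a simple test for the original hybrid forecast in the explosive case, which shows that the change of regressors matters.

That the effect of recursive estimation can cancel is an old observation. Seillier-Moiseiwitsch et al. (1992) and West and McCracken (1998) found such cancellations in the limit laws of particular statistics. Exactly independent forecast errors are available for exchangeable data (Vovk, 2002) and for parametric families with suitable sufficient statistics (O'Reilly and Quesenberry, 1973; Brown et al., 1975). Model (1.1) has neither structure. The new point is convergence in total variation of the whole hit sequence in a semiparametric dynamic model, for which we know of no earlier result.

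Section 2 describes the forecast, Section 3 gives the main results, Section 4 treats backtests, and Section 5 concludes. All proofs are in the Appendix.

We write $\mathrm I(\cdot)$ for the indicator, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $C$ for a generic constant. Events indexed by $t$ hold *with overwhelming probability* (w.o.p.) if their complements have probability $O(t^{-A})$ for every $A$. A random quantity is $\tilde O(c_t)$ if its norm is at most $Cc_t\log^C(t+2)$ w.o.p. For nonrandom quantities, $\lesssim$ denotes an inequality up to such a logarithmic factor.

## 2. The modified hybrid quantile forecast

Fix levels $0<\tau_1<\dots<\tau_K<1$. Let $T(x)=|x|^\delta\mathrm{sgn}(x)$, let $G$ be the distribution function of $T(\eta_t)$, and put $b_k=G^{-1}(\tau_k)$. The true conditional quantiles are $Q_{t,k}=T^{-1}(b_kh_t)$.

For $\theta=(\omega,\alpha_+,\alpha_-,\beta)'$ in a parameter space $\Theta$, start from $\epsilon_0=h_0(\theta)=0$ and define

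$$
h_t(\theta)=\theta'z_t(\theta),\qquad z_t(\theta)=\big(1,(\epsilon_{t-1}^+)^\delta,(-\epsilon_{t-1}^-)^\delta,h_{t-1}(\theta)\big)'.
$$

The gradient of this filter satisfies $\dot h_t(\theta)=z_t(\theta)+\beta\dot h_{t-1}(\theta)$. At each date $t$ we carry out three steps.

*Step 1* (Initial estimation). Compute an estimator $\tilde\theta_t\in\Theta$ from $\epsilon_1,\dots,\epsilon_t$. One choice is the generalized quasi-maximum likelihood estimator (GQMLE) of Francq and Zakoïan (2013b), which for a chosen $r>0$ minimizes

$$
\sum_{s=1}^t l_s(\theta),\qquad l_s(\theta)=\frac r\delta\log h_s(\theta)+\frac{|\epsilon_s|^r}{h_s^{r/\delta}(\theta)}.
$$

*Step 2* (Quantile regression on the gradient). With $\rho_\tau(x)=x\{\tau-\mathrm I(x<0)\}$, compute for each $k$

$$
\hat\lambda_{t,k}\in\operatorname*{argmin}_{\lambda\in\mathbb R^4,\ |\lambda_1|\le t}\ \sum_{s=1}^t\rho_{\tau_k}\!\left(\frac{T(\epsilon_s)-\lambda'\dot h_s(\tilde\theta_t)}{h_s(\tilde\theta_t)}\right). \tag{2.1}
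$$

*Step 3* (Perturbation and inversion). Let $Y_0,Y_1,\dots$ be $4\times K$ matrices with i.i.d. $N(0,1)$ entries, independent of the innovations. Let $\Xi_{t,k}$ be the $k$th column of $\sum_{j:\,2^j\le t}2^{3j/8}Y_j$. For a fixed $\sigma\ge0$, report

$$
\hat Q_{t+1,k}=T^{-1}\Big\{\big(\hat\lambda_{t,k}+\sigma\,\Xi_{t,k}/t\big)'\dot h_{t+1}(\tilde\theta_t)\Big\}.
$$

Replacing $\dot h_s$ by $z_s$ and taking $\sigma=0$ gives the method of Wang et al. (2019), apart from the constraint set. Step 2 remains a linear program with four coefficients. It is a Gauss–Newton step for an efficiently weighted quantile regression; see Komunjer and Vuong (2010) for such estimators. The bound on $\lambda_1$ only serves to control the intercept in the explosive case. The perturbation has order $t^{-5/8}$, so it does not affect first order accuracy.

## 3. Asymptotic properties of the hit sequence

Let $H_t=(\mathrm I(\epsilon_t\le\hat Q_{t,k}))_{k\le K}$ and $H_t^0=(\mathrm I(\epsilon_t\le Q_{t,k}))_{k\le K}$. The vectors $H_t^0$ are i.i.d. For $2\le R<n\le\infty$, define

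$$
D(R,n)=\sup_B\big|P\{(H_t)_{R<t\le n}\in B\}-P\{(H_t^0)_{R<t\le n}\in B\}\big|.
$$

The supremum is over all measurable sets, and $P$ includes the randomization in Step 3.

For a vector $v\in\mathbb R^4$, let $v^\circ=v$ if $\gamma_0<0$, and let $v^\circ$ be $v$ without its first coordinate if $\gamma_0>0$. We need the following assumptions.

**Assumption 3.1.** (i) $\Theta$ is a compact subset of $(0,\infty)^4$ with $\theta_0$ in its interior. (ii) $\eta_t$ has a continuous distribution, takes both signs with positive probability, and has a finite absolute moment of some positive order. (iii) $\gamma_0\neq0$.

**Assumption 3.2.** Near each $b_k$, the function $G$ has a positive Lipschitz derivative $f$.

**Assumption 3.3.** As $R\to\infty$,
$$
\varpi(R):=P\big(\|\tilde\theta_t^\circ-\theta_0^\circ\|>t^{-3/8}\text{ for some }t\ge R\big)\to0 .
$$

Lemma A.6 verifies Assumption 3.3 for the GQMLE under the conditions used by Wang et al. (2019): $E|\eta_t|^r=1$, $E|\eta_t|^{2r}<\infty$, and $\beta<1$ on $\Theta$ when $\gamma_0<0$.

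**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold.*

*(i) [Accuracy] If $\sigma\ge0$ and $b_k\ne0$, then $\hat Q_{t,k}/Q_{t,k}=1+O(t^{-1/2}\log^Ct)$ almost surely.*

*(ii) [Infinite horizon] If $\sigma>0$, then*
$$
D(R,\infty)\le CR^{-1/22}\log^CR+\varpi(R)\longrightarrow0 .
$$

*(iii) [No perturbation] If $\sigma=0$, then*
$$
D(R,n)\le C\big(R^{-1/22}+n^{1/2}R^{-5/8}\big)\log^CR+\varpi(R).
$$
*This tends to zero when $n\le R^{5/4-\varepsilon}$ for some $\varepsilon>0$.*

The constants may depend on the model, the levels and $\sigma$. We do not claim that the exponents are sharp.

Theorem 3.1 rests on a general result. Let $\{U_t\}_{t\in\mathbb Z}$ be i.i.d. uniform on $(0,1)$. These represent the true conditional probability integral transforms of the data. Let $Z_0,Z_1,\dots$ be i.i.d. centred Gaussian $d\times K$ matrices with nonsingular covariance, and let $\mathcal F_*$ be a $\sigma$-field. The two sequences and $\mathcal F_*$ are mutually independent. Let $\mathcal F_t$ be generated by $\mathcal F_*$, the $U_s$ with $s\le t$, and the $Z_j$ with $2^j\le t$. Put

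$$
\boldsymbol\tau=(\tau_k)_{k\le K},\qquad\psi(u)=(\mathrm I(u\le\tau_k)-\tau_k)_{k\le K},\qquad N_t=\sum_{j:\,2^j\le t}2^{3j/8}Z_j .
$$

A forecast is described by its vector $p_t\in[0,1]^K$ of actual conditional levels. Its hits are $H_t=(\mathrm I(U_t\le p_{t,k}))_k$, and $H_t^0$ corresponds to $p_t=\boldsymbol\tau$.

**Assumption 3.4.** (i) $X_t\in\mathbb R^d$ is a fixed measurable function of $(U_{t-1},U_{t-2},\dots)$, the matrix $J=EX_tX_t'$ is nonsingular, and for some $\varrho<1$ and all $m\ge1$,
$$
P(\|X_t\|>m)+E\|X_t-E(X_t\mid U_{t-1},\dots,U_{t-m})\|\le C\varrho^m .
$$
(ii) $p_{t+1}$ is $\mathcal F_t$-measurable and, with $S_t=\sum_{s=1}^tX_s\psi(U_s)'$ and $\nu\in\{0,1\}$,
$$
p_{t+1}-\boldsymbol\tau=-t^{-1}(S_t+\nu N_t)'J^{-1}X_{t+1}+\tilde O(t^{-3/4}). \tag{3.1}
$$

**Theorem 3.2.** *Suppose that Assumption 3.4 holds.*

*(i) If $\nu=1$, then $D(R,\infty)\le CR^{-1/22}\log^CR$.*

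*(ii) If $\nu=0$, then $D(R,n)\le C(R^{-1/22}+n^{1/2}R^{-5/8})\log^CR$.*

To apply this to model (1.1), extend $\{\eta_t\}$ to $t\in\mathbb Z$ and take $U_t=G(T(\eta_t))$. Let $g_t=1/h_t^*$ if $\gamma_0<0$, where $h_t^*$ is the stationary solution, and let $g_t=0$ if $\gamma_0>0$. With $\bar a_t=a_0(\eta_t)+\omega_0g_t$, define

$$
\xi_{t+1}=\bar a_t^{-1}\big\{(g_t,(\eta_t^+)^\delta,(-\eta_t^-)^\delta,1)'\big\}^\circ,\qquad X_{t+1}=\xi_{t+1}+\beta_0\bar a_t^{-1}X_t , \tag{3.2}
$$

where $X_t$ is the stationary solution of the recursion. Thus $d=4$ in the stationary case and $d=3$ in the explosive case.

**Remark 1.** The essential feature of (3.1) is that the same vector $X_t$ appears in the estimating equation and in the sensitivity of the forecast. When $X_t=1$ and $K=1$, the centred cumulative hits resemble $\mathsf B_t-\int_0^t\mathsf B_s\,ds/s$ for a Brownian motion $\mathsf B$. This process is again a Brownian motion, and its past is independent of $\mathsf B_t$ (Jeulin and Yor, 1990). Our proof gives a discrete counterpart: past hits carry almost no information about the conditional mean of the current estimation error.

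**Remark 2.** The perturbation cannot be dropped from Theorem 3.2(i). Take $K=1$, $X_t=1$, $c_1=\tau$ and $c_{t+1}=c_t-(H_t-\tau)/t$, and let $p_t$ be $c_t$ clipped to $[0,1]$. This is a quantile tracker of the kind studied by Angelopoulos et al. (2024). We have $t(c_{t+1}-\tau)=-\sum_{s\le t}(H_s-c_s)$ and $c_s-p_s=O(1/s)$, so Freedman's inequality gives (3.1) with $\nu=0$. However,
$$
\sum_{t>R}(H_t-\tau)/t=c_{R+1}-\tau
$$
takes finitely many values, whereas for i.i.d. hits this series has no atoms. Hence $D(R,\infty)=1$ for every $R$. We do not know whether the particular forecast of Section 2 needs $\sigma>0$ over an infinite horizon.

## 4. Backtests

### 4.1. Backtesting the modified forecasts

For one level $\tau=\tau_k$, write $H_t$ for the corresponding hit. Given instruments $w_t$ known at date $t-1$, the dynamic quantile statistic is

$$
\mathrm{DQ}=\frac1{\tau(1-\tau)}\Big\{\sum w_t(H_t-\tau)\Big\}'\Big\{\sum w_tw_t'\Big\}^{-1}\Big\{\sum w_t(H_t-\tau)\Big\},
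$$

where the sums run over $R<t\le R+L$.

**Corollary 4.1.** *Suppose that Assumptions 3.1–3.3 hold and $R\to\infty$.*

*(i) Let $\sigma>0$ and $n\le\infty$, or let $\sigma=0$ and $n\le R^{5/4-\varepsilon}$. Uniformly over all tests based on the hits at the $K$ levels in $(R,n]$, the rejection probability differs by $o(1)$ from its value under the true quantiles.*

*(ii) Let $\sigma\ge0$, $L\to\infty$ and $L=O(R)$. Suppose that $L^{-1}\sum\|w_t-w_t^0\|^2\to_p0$, where $w_t^0$ is a fixed square integrable function of $(\eta_{t-1},\eta_{t-2},\dots)$ and $Ew_t^0w_t^{0\prime}$ is nonsingular. Then $\mathrm{DQ}\to_d\chi^2_{\dim w_t}$.*

Part (i) covers binomial and conditional coverage tests, duration tests, the multinomial tests of Kratz et al. (2018), and monitoring rules with no end date. It also covers minima of their p-values and Monte Carlo calibration from i.i.d. hits.

In part (ii), a constant and lagged hits are admissible instruments. If $b_k\ne0$, so is $\hat Q_{t-1,k}/\hat Q_{t,k}$ in either regime, and so is $\hat Q_{t,k}$ when $\gamma_0<0$ and $E(h_t^*)^{2/\delta}<\infty$. We make no claim for the instrument $\hat Q_{t,k}$ in the explosive case.

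### 4.2. Backtesting the original hybrid forecasts

Consider the procedure of Section 2 with $K=1$, the GQMLE, $\sigma=0$, and $z_s$ in place of $\dot h_s$. Write $b=b_1$, $c_\tau=\delta bf(b)$ and $\mu=E\{\psi(U_{t-2})X_t\}$. As in Wang et al. (2019), let

$$
\kappa_{1r}=\frac{E\{|\eta_t|^r\mathrm I(T(\eta_t)\le b)\}-\tau}{r},\qquad\kappa_{2r}=\frac{E|\eta_t|^{2r}-1}{r^2}.
$$

**Proposition 4.1.** *Suppose that Assumptions 3.1–3.2 hold, $\gamma_0>0$, $b<0$, $E|\eta_t|^r=1$ and $E|\eta_t|^{2r}<\infty$. If $R\to\infty$ and $L/R\to c\in(0,\infty)$, the hits of this procedure satisfy*

$$
\frac1{\sqrt L}\sum_{t=R+1}^{R+L}(H_t-\tau)(H_{t-2}-\tau)\to_dN\big(0,\ \tau^2(1-\tau)^2+\mathcal V\big),
$$

*where*

$$
\mathcal V=2\Big\{1-\frac{\log(1+c)}c\Big\}\,\mu'J^{-1}\mu\,\big(c_\tau\kappa_{1r}+c_\tau^2\kappa_{2r}\big)
$$

*and $\mu\ne0$. Consequently $\liminf D(R,R+L)>0$ unless $\kappa_{1r}=-c_\tau\kappa_{2r}$.*

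The exceptional identity holds for Gaussian innovations with $r=2$. Since $\kappa_{1r}^2\le\tau(1-\tau)\kappa_{2r}$, we have $\mathcal V>0$ whenever $\kappa_{2r}>\tau(1-\tau)/c_\tau^2$. Heavy tails then cause a correct model to be rejected too often.

## 5. Conclusion

For model (1.1) with $\gamma_0\ne0$, a change of regressors and a small perturbation asymptotically remove estimation risk from every backtest of the hits. Our results concern correctly specified models and fixed levels. We have not studied power or finite sample performance. The boundary $\gamma_0=0$ remains open, because the intercept neither has a stationary effect there nor disappears geometrically.

## Appendix: Proofs

Lemmas A.1–A.3 lead to Theorem 3.2. They replace the hits by uniform-like variables, compare their law with an explicit model, and integrate by parts in that model. Lemmas A.4–A.6 concern model (1.1).

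We use three standard facts throughout.

- Polynomially many events that hold w.o.p., uniformly, hold simultaneously w.o.p. Their complements are negligible in $L^2$ bounds for variables whose fourth moments grow at most polynomially.
- Consider $t$ martingale differences, each a bounded variable times a predictable factor that is uniformly $\tilde O(1)$. If their total conditional variance is $\tilde O(v)$ with $v\ge1$, their sum is $\tilde O(v^{1/2})$. This is Freedman's (1975) inequality after truncating the factors.
- In particular, if the conditional probabilities of $t$ adapted events sum to $\tilde O(v)$, then $\tilde O(v)$ of the events occur.

For Lemmas A.1–A.3, suppose that Assumption 3.4 holds with $\nu=1$, except that the remainder in (3.1) is $\tilde O(t^{-a})$, where $a\in\{5/8,3/4\}$. We first make three constructions.

*Finite memory.* Let $m_t=\lceil\log^2(t+2)\rceil$. Let $x_t^U=\phi_t(U_{t-1},\dots,U_{t-m_t})$ equal $E(X_t\mid U_{t-1},\dots,U_{t-m_t})$ when this has norm at most $m_t+1$, and zero otherwise. Then $\|X_t-x_t^U\|\le t^{-2}$ w.o.p., and $x_t^U$ has bounded moments of every order.

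Put $S_t^U=\sum_{s\le t}x_s^U\psi(U_s)'$. The $x_s^U$ with $s\le t$ in one residue class modulo $m_t$ are independent. Applying Hoeffding's inequality in each class, and bounding the terms with $s<t^{1/8}$ separately, gives

$$
\sum_{s\le t}x_s^Ux_s^{U\prime}=tJ+\tilde O(t^{1/2}),\quad\sum_{s\le t}X_sX_s'=tJ+\tilde O(t^{1/2}),\quad S_t^U-S_t=\tilde O(t^{1/8}). \tag{A.1}
$$

*Truncation.* Set $\tau_0=0$, $\tau_{K+1}=1$ and $c_*=\min_k(\tau_k-\tau_{k-1})/8$. By (3.1), $p_t-\boldsymbol\tau=\tilde O(t^{-1/2})$. Define $\pi_t=p_t-\boldsymbol\tau$ if this vector has norm at most $\min\{c_*,Ct^{-1/2}\log^C(t+2)\}$, and $\pi_t=0$ otherwise. For large $C$, using the levels $\boldsymbol\tau+\pi_t$ changes some hit after $R$ with probability $O(R^{-1})$. We use these levels from now on. By (A.1) and Burkholder's inequality,

$$
\big\|\pi_{t+1}+t^{-1}(S_t^U+N_t)'J^{-1}x_{t+1}^U\big\|_2\lesssim t^{-a},\qquad\|\pi_t\|_2\le Ct^{-1/2}. \tag{A.2}
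$$

*Coupling.* For $\pi\in\mathbb R^K$ with $\|\pi\|\le2c_*$, the points $\tau_k+\pi_k$ divide $(0,1)$ into cells $I_1(\pi),\dots,I_{K+1}(\pi)$. If $U_t\in I_k(\pi_t)$, generate $W_t$ from $U_t$ by a maximal coupling of the uniform laws on $I_k(\pi_t)$ and $I_k(0)$, using fresh randomness. Put $W_t=U_t$ for $t\le0$.

Let $\mathcal F_t^+$ be generated by $\mathcal F_t$, all the $Z_j$, and the $W_s$ with $s\le t$. Then

$$
H_t=\boldsymbol\tau+\psi(W_t),\qquad P(W_t\ne U_t\mid\mathcal F_{t-1}^+)\le C\|\pi_t\|\lesssim t^{-1/2}. \tag{A.3}
$$

Given $\mathcal F_{t-1}^+$, the variable $W_t$ has density $q(\cdot\,;\pi_t)$, where

$$
q(w;\pi)=1+\pi'\Sigma^{-1}\psi(w),\qquad\Sigma=E\psi(U_t)\psi(U_t)'.
$$

Indeed, this function is constant on each $I_k(0)$, integrates to one, and satisfies $\int\psi q=\pi$. It lies in $[1/2,3/2]$ when $\|\pi\|\le2c_*$. On this range the Kullback–Leibler divergence therefore satisfies

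$$
\mathrm{KL}\{q(\cdot\,;\pi)\,\|\,q(\cdot\,;\bar\pi)\}\le C\|\pi-\bar\pi\|^2. \tag{A.4}
$$

Finally, define $x_t=\phi_t(W_{t-1},\dots,W_{t-m_t})$ and

$$
A_t=I_d+\sum_{s=1}^tx_sx_s',\qquad B_t=-N_t-\sum_{s=1}^tx_s\{\psi(W_s)-\pi_s\}',
$$

$$
e_t=A_t^{-1}B_t,\qquad\varsigma_t=\pi_t-e_{t-1}'x_t .
$$

**Lemma A.1.** *We have $A_t=tJ+\tilde O(t^{1/2})$, $\|\varsigma_t\|_2\lesssim t^{-a}$, and*

$$
e_t=e_{t-1}-A_t^{-1}\{x_t\psi(W_t)'+N_t-N_{t-1}\}+A_t^{-1}x_t\varsigma_t'. \tag{A.5}
$$

*Proof.* By (A.3), $W_s\ne U_s$ for $\tilde O(t^{1/2})$ indices $s\le t$. Each such index affects at most $m_t$ of $x_1,\dots,x_t$. The first claim follows from (A.1). Also $P(x_t\ne x_t^U)\lesssim t^{-1/2}$.

The process $B_t+S_t^U+N_t$ is an $\mathcal F_t^+$-martingale. Its increment equals $x_s\pi_s'$ unless $x_s\ne x_s^U$ or $W_s\ne U_s$. The increment therefore has second moment $\lesssim s^{-1/2}$, and the martingale has $L^2$ norm $\lesssim t^{1/4}$. Write

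$$
\begin{aligned}
e_t'x_{t+1}+t^{-1}(S_t^U+N_t)'J^{-1}x_{t+1}^U
={}&(B_t+S_t^U+N_t)'A_t^{-1}x_{t+1}\\
&-(S_t^U+N_t)'\{A_t^{-1}-(tJ)^{-1}\}x_{t+1}\\
&-t^{-1}(S_t^U+N_t)'J^{-1}(x_{t+1}-x_{t+1}^U).
\end{aligned}
$$

We have $S_t^U+N_t=\tilde O(t^{1/2})$, and $A_t^{-1}$ is always bounded. The three terms thus have $L^2$ norms $\lesssim t^{-3/4}$, $t^{-1}$ and $t^{-3/4}$. Together with (A.2), this bounds $\varsigma_{t+1}$.

To obtain (A.5), insert $\pi_t=e_{t-1}'x_t+\varsigma_t$ into $B_t-B_{t-1}$ and use $A_t=A_{t-1}+x_tx_t'$. $\square$

Now fix a large $n_0$ and $n\in(n_0,n_0^2]$. For $n_0\le t\le n$, let $\mathcal G_t$ be generated by $\mathcal F_{n_0}^+$ and $W_{n_0+1},\dots,W_t$. Restart (A.5) without its last term:

$$
\bar e_{n_0}=e_{n_0},\qquad\bar e_t=\bar e_{t-1}-A_t^{-1}\{x_t\psi(W_t)'+N_t-N_{t-1}\}. \tag{A.6}
$$

Let $\mathcal E_t\in\mathcal G_{t-1}$ be the event that $\lambda_{\min}(A_s)\ge s\lambda_{\min}(J)/2$ for all $n_0\le s\le t$. Choose a smooth map $\chi:\mathbb R^K\to\mathbb R^K$ with bounded Jacobian $\dot\chi$, such that $\|\chi\|\le2c_*$ and $\chi(y)=y$ for $\|y\|\le c_*$. Put

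$$
y_t=\bar e_{t-1}'x_t,\qquad\bar\pi_t=\chi(y_t)\,\mathrm I(\mathcal E_t).
$$

Let $\bar P$ be the law on $\mathcal G_n$ that agrees with $P$ on $\mathcal G_{n_0}$ and gives $W_t$ the conditional density $q(\cdot\,;\bar\pi_t)$ given $\mathcal G_{t-1}$. Denote its expectation by $\bar E$.

**Lemma A.2.** *The total variation distance between $P$ and $\bar P$ on $\mathcal G_n$ is $\lesssim n^{1/2}n_0^{-a}$.*

*Proof.* By (A.5) and (A.6),
$$
e_{t-1}-\bar e_{t-1}=\sum_{n_0<s<t}A_s^{-1}x_s\varsigma_s'.
$$
On $\mathcal E_t$ its $L^2(P)$ norm is $\lesssim\sum_{s>n_0}s^{-1-a}\lesssim n_0^{-a}$. The event $\mathcal E_n$ holds w.o.p. under $P$, the map $\chi$ is Lipschitz, and $\pi_t=\chi(\pi_t)$. Hence $\|\pi_t-\bar\pi_t\|_2\lesssim n_0^{-a}$.

Since $q$ is affine in $\pi$, the $P$-density of $W_t$ given $\mathcal G_{t-1}$ is $q(\cdot\,;E(\pi_t\mid\mathcal G_{t-1}))$. The chain rule, (A.4) and Jensen's inequality give $\mathrm{KL}(P\|\bar P)\lesssim nn_0^{-2a}$. Pinsker's inequality finishes the proof. $\square$

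**Lemma A.3.** *If $n_0=2^j$, then for $n_0\le t<n$,*

$$
\big\|\bar E(\bar\pi_{t+1}\mid W_1,\dots,W_t)\big\|_{L^2(\bar P)}\lesssim t^{-1}\big(n_0^{5/8}+t^{3/8}\big).
$$

*Proof.* All probabilities and norms in this proof refer to $\bar P$. Let $\mathcal H_t$ be generated by $\mathcal F_*$, the $U_s$ with $s\le n_0$, the $W_s$ with $s\le t$, and the $Z_i$ with $i\ne j$. The levels up to date $n_0$ do not involve $Z_j$, so $Z_j$ is independent of $\mathcal H_{n_0}$.

First, we integrate by parts in $Z_j$. The quantities $x_s$, $A_s$ and $\mathcal E_s$ are $\mathcal H_t$-measurable for $s\le t+1$. By (A.6), so is $\bar e_s+n_0^{3/8}A_{n_0}^{-1}Z_j$ for $n_0\le s\le t$. If $\varphi$ is the density of $Z_j$, its conditional density given $\mathcal H_t$ is proportional to

$$
\varphi(Z_j)\prod_{s=n_0+1}^tq(W_s;\bar\pi_s).
$$

As a function of $Z_j$, the product is positive and bounded, with bounded gradient. The gradient of its logarithm is $-n_0^{3/8}A_{n_0}^{-1}\Psi_t$, where

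$$
\Psi_t=\sum_{s=n_0+1}^t\mathrm I(\mathcal E_s)\,\frac{x_s\psi(W_s)'\Sigma^{-1}\dot\chi(y_s)}{q(W_s;\bar\pi_s)} .
$$

The gradient of the conditional density integrates to zero. Therefore
$$
\bar E(\Psi_t\mid\mathcal H_t)=n_0^{-3/8}A_{n_0}\bar E\{\nabla\log\varphi(Z_j)\mid\mathcal H_t\}.
$$
Since $\|A_{n_0}\|\lesssim n_0$ surely,

$$
\|\bar E(\Psi_t\mid\mathcal H_t)\|_2\lesssim n_0^{5/8}. \tag{A.7}
$$

Second, we express $\bar\pi_{t+1}$ through $\Psi_t$. Define

$$
\bar B_t=B_{n_0}-(N_t-N_{n_0})-\sum_{s=n_0+1}^tx_s\{\psi(W_s)-\bar\pi_s\}'.
$$

The sum is a $\bar P$-martingale, and $B_{n_0}=\tilde O(n_0^{1/2})$. Hence the event $\mathcal A$ that $\|\bar B_s\|\le s^{1/2}\log^Cn_0$ for all $n_0\le s\le n$ holds w.o.p.

On $\mathcal A\cap\mathcal E_{t+1}$, induction over $n_0\le s\le t$ gives

$$
A_s\bar e_s=\bar B_s,\qquad\|y_{s+1}\|\lesssim s^{-1/2},\qquad\bar\pi_{s+1}=y_{s+1},\qquad\dot\chi(y_{s+1})=I_K .
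$$

Indeed, the first identity implies the other three statements for large $n_0$, and the third implies the first at $s+1$ by (A.6). As $\bar\pi_s=0$ outside $\mathcal E_s$, it follows that $\bar E\|\bar\pi_s\|^2\lesssim1/s$.

Next let

$$
\Upsilon_t=\sum_{s=n_0+1}^tx_s\Big\{\frac{\psi(W_s)}{q(W_s;\bar\pi_s)}-\psi(W_s)+\bar\pi_s\Big\}'.
$$

The expression in braces has mean zero given $\mathcal G_{s-1}$, because $\int\psi=0$. Its norm is at most $C\|\bar\pi_s\|$. Thus $\|\Upsilon_t\|_2\lesssim1$. On $\mathcal A$ we now have

$$
\bar\pi_{t+1}=\{B_{n_0}-(N_t-N_{n_0})+\Upsilon_t-\Psi_t\Sigma\}'A_t^{-1}x_{t+1}\mathrm I(\mathcal E_{t+1}),
$$

and the complement of $\mathcal A$ is negligible in $L^2$.

The factor $A_t^{-1}x_{t+1}\mathrm I(\mathcal E_{t+1})$ is $\mathcal H_t$-measurable and has norm $\lesssim1/t$. Also $\|B_{n_0}\|_2\lesssim n_0^{1/2}$ and $\|N_t-N_{n_0}\|_2\le Ct^{3/8}$. Conditioning on $\mathcal H_t$ and using (A.7) gives the stated bound for $\bar E(\bar\pi_{t+1}\mid\mathcal H_t)$. Conditioning further on $W_1,\dots,W_t$ can only reduce the norm. $\square$

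**Proof of Theorem 3.2.** (i) For large $m$, take $n=2m$, and let $n_0$ be the power of two in $[m^{8/11},2m^{8/11})$. Let $P_t$ and $\bar P_t$ be the laws of $(W_1,\dots,W_t)$ under $P$ and $\bar P$. Lemma A.2 with $a=3/4$ gives
$$
\|P_t-\bar P_t\|_{TV}\lesssim m^{1/2-6/11}=m^{-1/22},\qquad t\le2m.
$$
The chain rule, (A.4) and Lemma A.3 give

$$
\mathrm{KL}(\bar P_{2m}\,\|\,\bar P_m\otimes\mathrm{Leb}^m)\lesssim m^{-1}(m^{5/11}+m^{3/8})^2\lesssim m^{-1/11},
$$

where $\mathrm{Leb}$ is the uniform law on $(0,1)$. By Pinsker's inequality and the triangle inequality,
$$
\|P_{2m}-P_m\otimes\mathrm{Leb}^m\|_{TV}\lesssim m^{-1/22}.
$$

Sum this bound over $m=R,2R,4R,\dots$. Total variation on a sequence space is the limit of its finite-dimensional values. Hence $(W_t)_{t>R}$ is within $CR^{-1/22}\log^CR$ of an i.i.d. uniform sequence. The claim follows from (A.3).

(ii) We may assume $n\le R^{5/4}$. Let $p_{t+1}^{(1)}$ be $p_{t+1}-t^{-1}N_t'J^{-1}X_{t+1}$, clipped to $[0,1]^K$. These levels satisfy (3.1) with $\nu=1$.

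Let $p_t^{(2)}=p_t^{(1)}$ for $t\le R$, and $p_t^{(2)}=p_t$ for $t>R$. These levels satisfy (3.1) with $\nu=1$ and remainder $\tilde O(t^{-5/8})$. Construct the two sequences $W^{(1)}$ and $W^{(2)}$ identically up to date $R$. With $n_0=R$, they lead to the same law $\bar P$. By Lemma A.2, their laws on $(R,n]$ are within $\lesssim n^{1/2}R^{-5/8}$ of each other. Apply the proof of (i) to $W^{(1)}$. $\square$

We turn to model (1.1). Let $\bar\Theta\subset(0,\infty)^4$ be a compact box containing $\Theta$. Define

$$
\Pi_{s,j}=\prod_{i=1}^j\frac{\beta_0}{a_0(\eta_{s-i})}\le1,\qquad\varrho_0^2=E\frac{\beta_0}{a_0(\eta_t)}<1,\qquad\kappa=|\log(\beta/\beta_0)|.
$$

Let $M_s$ be the least integer $m$ such that $\varrho_0^m\le1/2$ and $\Pi_{s,j}\le\varrho_0^j$ for all $j\ge m$. The sequence $M_s$ is stationary, and Markov's inequality shows that it has a geometric tail.

**Lemma A.4.** *Suppose that Assumption 3.1 holds, and restrict $\theta\in\bar\Theta$ by $\kappa\le|\log\varrho_0|/2$.*

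*(i) For derivatives of order $i=0,\dots,3$,*
$$
h_s/h_s(\theta)\le Ce^{\kappa M_s},\qquad\|\partial^ih_s(\theta)\|/h_s\le CM_s^4e^{\kappa M_s}.
$$

*(ii) The means of $|h_s(\theta_0)/h_s-1|$, $\|z_s^\circ(\theta_0)/h_s-\xi_s\|$ and $\|\dot h_s^\circ(\theta_0)/h_s-X_s\|$ decay geometrically in $s$. If $\gamma_0>0$, so does the mean of $\sup_\theta\|\partial^i\partial_\omega h_s(\theta)\|/h_s$ for $i\le2$.*

*(iii) Both $X_t$ and $\xi_t$ in (3.2) satisfy Assumption 3.4(i).*

*Proof.* (i) Write
$$
h_s(\theta)=\sum_{j<s}\beta^jk_{s-j}(\theta),\qquad k_s(\theta)=\omega+\alpha_+(\epsilon_{s-1}^+)^\delta+\alpha_-(-\epsilon_{s-1}^-)^\delta.
$$
The function $k_s(\theta)$ is comparable to $k_s(\theta_0)$, and it and its derivatives are at most $Ch_s$. Since $h_s\ge a_0(\eta_{s-1})h_{s-1}$, we have $\beta_0^jh_{s-j}\le\Pi_{s,j}h_s$. Thus
$$
\|\partial^ih_s(\theta)\|/h_s\le C\sum_j(1+j)^3e^{\kappa j}\Pi_{s,j}.
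$$
Splitting the sum at $M_s$ gives the second bound.

If $s>M_s$, then
$$
\sum_{j<M_s}\beta_0^jk_{s-j}(\theta_0)=h_s-\beta_0^{M_s}h_{s-M_s}\ge h_s/2.
$$
If $s\le M_s$, use $h_s(\theta_0)\ge(\omega_0/h_1)h_s$. In both cases the first bound follows.

(ii) We have $|h_s(\theta_0)-h_s|=\beta_0^{s-1}(h_1-\omega_0)\le C\Pi_{s,s-1}h_s$, which gives the first claim.

Next, the bounded variable $|h_s^{-1}-g_s|$ has geometrically decaying mean. If $\gamma_0<0$, choose $u\in(0,1)$ with $Ea_0^u(\eta_t)<1$ and bound it by $C|h_s-h_s^*|^u$. If $\gamma_0>0$, choose $u\in(0,1)$ with $Ea_0^{-u}(\eta_t)<1$ and bound it by $C\prod_{i<s}a_0^{-u}(\eta_i)$.

The coefficients in (3.2) are bounded and Lipschitz in $g_t$, uniformly in $\eta_t$. Moreover $h_{s+1}/h_s=a_0(\eta_s)+\omega_0/h_s$. This gives the second claim.

Iterating (3.2) gives $\|X_s\|\le C\sum_j\Pi_{s,j}\le CM_s$. The recursion for $\dot h_s$ shows that $d_s=\|\dot h_s^\circ(\theta_0)/h_s-X_s\|$ satisfies

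$$
d_{s+1}\le\frac{\beta_0}{a_0(\eta_s)}d_s+C|h_s^{-1}-g_s|(1+\|X_s\|)+C\Pi_{s+1,s}.
$$

Take expectations, using the independence of $\eta_s$ and $d_s$ and the Cauchy–Schwarz inequality. This gives the third claim.

Finally, $\partial_\omega h_s(\theta)=\sum_{j<s}\beta^j$, and $\beta_0^j/h_s\le\Pi_{s,j}h_{s-j}^{-1}$, where the two factors are independent. The last mean in (ii) is therefore at most $C\sum_{j<s}(1+j)^2\varrho_0^{3j/2}Eh_{s-j}^{-1}$. This decays geometrically when $\gamma_0>0$.

(iii) The tail bounds have been established. The vectors $\dot h_{m+1}^\circ(\theta_0)/h_{m+1}$ and $z_{m+1}^\circ(\theta_0)/h_{m+1}$ depend only on $\eta_1,\dots,\eta_m$. Hence (ii) and stationarity give the finite-memory approximation.

If $v'X_t=0$ almost surely, then $v'\xi_t=0$ by (3.2). This means
$$
v_2(\eta_t^+)^\delta+v_3(-\eta_t^-)^\delta=-v_1g_t-v_4,
$$
where $v_1$ is absent if $\gamma_0>0$. The two sides are independent, so both are constant. Assumption 3.1(ii) forces $v_2=v_3=0$. Since $g_t$ is nondegenerate when $\gamma_0<0$, we get $v=0$. Both second moment matrices are therefore nonsingular. $\square$

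From now on fix one level, and write $\tau$, $b$, $f=f(b)$ and $\psi_s=\mathrm I(U_s\le\tau)-\tau$. Let $V_s=(X_s',\xi_s')'$.

**Lemma A.5.** *Suppose that Assumptions 3.1–3.2 hold, and fix $C_0$. Consider all $v$ with $\|v\|\le t^{-1/2}\log^{C_0}t$ and all numbers $\Delta_1,\dots,\Delta_t$ such that $|\Delta_s-V_s'v|\le t^{-3/4}\log^{C_0}t$ for $s\ge t^{1/8}$. Simultaneously for all of these,*

$$
\sum_{s=1}^tV_s\{\mathrm I(T(\eta_s)\le b+\Delta_s)-\mathrm I(T(\eta_s)\le b)\}=tf\,E(V_sV_s')v+\tilde O(t^{1/4}),
$$

*and the sum has $\tilde O(t^{1/2})$ nonzero terms.*

*Proof.* Cover the range of $v$ by a grid of mesh $1/t$, and let $v_0$ be the grid point nearest to $v$. Replacing $\Delta_s$ by $V_s'v_0$ changes, w.o.p., only those terms with $s<t^{1/8}$ or
$$
|T(\eta_s)-b-V_s'v_0|\le2t^{-3/4}\log^{C_0}t.
$$
For a fixed $v_0$, this event has conditional probability $\tilde O(t^{-3/4})$, so it occurs $\tilde O(t^{1/4})$ times.

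After the replacement, the $s$th term is nonzero with conditional probability $\tilde O(t^{-1/2})$. Its conditional mean is $fV_sV_s'v_0+\tilde O(t^{-1})$. The centred sum is thus $\tilde O(t^{1/4})$. The proof of (A.1) did not use nonsingularity, so it also applies to $\sum V_sV_s'$. A union bound over the grid completes the proof. $\square$

**Proof of Theorem 3.1.** Let $\Theta_t=\{\theta\in\bar\Theta:\|\theta^\circ-\theta_0^\circ\|\le t^{-3/8}\}$. Replace $\tilde\theta_t$ by $\theta_0$ whenever it lies outside $\Theta_t$. This changes some forecast after $R$ with probability at most $\varpi(R)$. We verify (3.1) for the resulting forecasts.

By Lemma A.4, the ratios in its part (i) are $\tilde O(1)$ uniformly in $\theta\in\Theta_t$ and $s\le t+1$. The variables in its part (ii) are at most $t^{-3}$ w.o.p. for all $t^{1/8}\le s\le t+1$. The expansions below are uniform over these $\theta$ and $s$. Earlier dates contribute $\tilde O(t^{1/8})$ to the subgradient.

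First, put $\lambda^*(\theta)=b(\omega_0,\alpha_{0+},\alpha_{0-},\beta_0-\beta)'$. Since $h_s(\theta)$ is linear in $(\omega,\alpha_+,\alpha_-)$, Taylor's formula gives

$$
\lambda^*(\theta)'\dot h_s(\theta)=b\{h_s(\theta)+(\theta_0-\theta)'\dot h_s(\theta)\}=h_s\{b+\tilde O(t^{-3/4})\}.
$$

When $\gamma_0>0$, the terms involving a derivative in $\omega$ are negligible by Lemma A.4(ii). Let $|\lambda_1|\le2t$, and let $u=\lambda^\circ-\lambda^*(\theta)^\circ$ satisfy $\|u\|\le t^{-1/2}\log^{C_0}t$. Then

$$
\Delta_s:=\lambda'\dot h_s(\theta)/h_s-b=X_s'u+\tilde O(t^{-3/4}). \tag{A.8}
$$

Second, a subgradient in $\lambda^\circ$ of the objective (2.1), with $\theta$ in place of $\tilde\theta_t$, is

$$
\Gamma(u)=\sum_{s\le t}\tilde X_s\{\mathrm I(T(\eta_s)\le b+\Delta_s)-\tau\},\qquad\tilde X_s=\dot h_s^\circ(\theta)/h_s(\theta).
$$

Let $\dot X_s$ be the Hessian of $\log h_s(\theta)$ in $\theta^\circ$ at $\theta_0$. It is predictable and $\tilde O(1)$, and
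$$
\tilde X_s=X_s+\dot X_s(\theta^\circ-\theta_0^\circ)+\tilde O(t^{-3/4}).
$$
Since $\sum\dot X_s\psi_s=\tilde O(t^{1/2})$, we get $\sum(\tilde X_s-X_s)\psi_s=\tilde O(t^{1/4})$.

By Lemma A.5, the shift $\Delta_s$ changes $\tilde O(t^{1/2})$ indicators. Replacing $\tilde X_s$ by $X_s$ in those changes costs $\tilde O(t^{1/8})$. The same lemma now yields

$$
\Gamma(u)=\sum_{s\le t}X_s\psi_s+tfJu+\tilde O(t^{1/4}). \tag{A.9}
$$

Third, let $u^*=-(tfJ)^{-1}\sum_{s\le t}X_s\psi_s$. Choose $C_0$ so that $\|u^*\|\le\frac12t^{-1/2}\log^{C_0}t$ w.o.p. For a large $C$, (A.9) gives $(u-u^*)'\Gamma(u)>0$ on the sphere $\|u-u^*\|=t^{-3/4}\log^Ct$.

By convexity, the objective at any point outside this sphere is strictly larger than at the point where the segment to $u^*$ meets the sphere. Every minimizer therefore satisfies $\hat u=u^*+\tilde O(t^{-3/4})$. If $\gamma_0<0$, the constraint on $\lambda_1$ is inactive on the ball. If $\gamma_0>0$, we apply the argument with $\lambda_1$ fixed at its minimizing value, which the uniformity permits.

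Finally, apply (A.8) at $s=t+1$ to the perturbed coefficient. The actual level is $p_{t+1,k}=G(b_k+\Delta_{t+1})$, so

$$
p_{t+1,k}-\tau_k=f(b_k)X_{t+1}'\big(u^*+\sigma\,\Xi_{t,k}^\circ/t\big)+\tilde O(t^{-3/4}).
$$

For $\sigma=0$ this is (3.1) with $\nu=0$. For $\sigma>0$ it is (3.1) with $\nu=1$ and
$$
Z_j=-\sigma JY_j^\circ\,\mathrm{diag}\{f(b_1),\dots,f(b_K)\}.
$$
Here $\circ$ acts on each column. When $\gamma_0>0$, the deleted rows of the $Y_j$ are placed in $\mathcal F_*$.

Theorem 3.2 gives (ii) and (iii). Part (i) follows from $\Delta_{t+1}=\tilde O(t^{-1/2})$, the Borel–Cantelli lemma and Assumption 3.3. $\square$

**Lemma A.6.** *Suppose that Assumption 3.1 holds, $E|\eta_t|^r=1$, $E|\eta_t|^{2r}<\infty$, and $\beta<1$ on $\Theta$ if $\gamma_0<0$. Let $\upsilon_s=(\delta/r)(|\eta_s|^r-1)$. Then the GQMLE satisfies, almost surely,*

$$
\tilde\theta_t^\circ-\theta_0^\circ=\{J+o(1)\}^{-1}\Big\{\frac1t\sum_{s\le t}X_s\upsilon_s+O(t^{-1})\Big\}=O(t^{-1/2}\log t).
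$$

*Proof.* Under these conditions $\tilde\theta_t^\circ\to\theta_0^\circ$ almost surely. This is Lemma A.3(i)–(ii) of Wang et al. (2019); for $r=2$ it is Theorem 3.1(i)–(ii) of Francq and Zakoïan (2013a). The gradient $\nabla$ of the criterion in $\theta^\circ$ therefore vanishes at $\tilde\theta_t$ for large $t$. We have

$$
\nabla l_s(\theta)=\frac r\delta\Big[1-|\eta_s|^r\{h_s/h_s(\theta)\}^{r/\delta}\Big]\nabla\log h_s(\theta).
$$

By Lemma A.4(i), the first three derivatives of $l_s$ are bounded by $C(1+|\eta_s|^r)M_s^Ce^{C\kappa M_s}$. On a small fixed neighbourhood of $\theta_0^\circ$, this gives a stationary envelope with finite variance.

By Lemma A.4(ii), replacing $\nabla\log h_s(\theta_0)$ by $X_s$ and $h_s/h_s(\theta_0)$ by one causes almost surely summable errors. When $\gamma_0>0$, so does replacing $\omega$ by $\omega_0$ in the gradient and Hessian.

The gradient at $\theta_0^\circ$ is thus $-(r/\delta)^2\sum X_s\upsilon_s+O(1)$. The Hessian divided by $t$ tends to $(r/\delta)^2J$, by the ergodic theorem and the martingale strong law for $\sum(1-|\eta_s|^r)\dot X_s$. The third derivatives sum to $O(t)$. Taylor's formula gives the expansion. The rate follows because $\sum X_s\upsilon_s$ is a martingale whose increments have bounded variance. $\square$

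**Proof of Corollary 4.1.** Part (i) follows from Theorem 3.1 and the definition of $D(R,n)$.

For (ii), use the variables $\pi_t$ and $W_t$ from the proof of Theorem 3.2, which reproduce all hits in the window with probability tending to one. By (A.2) and $L=O(R)$, we have $\sum E\|\pi_t\|^2=O(1)$. For $\mathcal F_{t-1}^+$-measurable $u_t$, write

$$
L^{-1/2}\sum u_t(H_t-\tau)=L^{-1/2}\sum u_t(H_t-\tau-\pi_{t,k})+L^{-1/2}\sum u_t\pi_{t,k}.
$$

Both terms are small in probability whenever $L^{-1}\sum\|u_t\|^2$ is. This follows from Lenglart's inequality for the first term and the Cauchy–Schwarz inequality for the second.

We may therefore replace $w_t$ by $w_t^0$ and then, with arbitrarily small error, by a bounded function of $U_{t-1},\dots,U_{t-m}$. By (A.3), we may further replace these $U_s$ by $W_s$. Apart from $m$ terms, the normalized sum now depends only on $W_{R+1},\dots,W_{R+L}$. These are i.i.d. uniform up to $o(1)$ in total variation.

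Apply the martingale central limit theorem and let the approximation error tend to zero. This gives
$$
L^{-1/2}\sum w_t(H_t-\tau)\to_dN\big(0,\tau(1-\tau)Ew_t^0w_t^{0\prime}\big).
$$
Finally, $L^{-1}\sum w_tw_t'\to_pEw_t^0w_t^{0\prime}$ by the ergodic theorem. $\square$

**Proof of Proposition 4.1.** Let $v_t=\tilde\theta_t^\circ-\theta_0^\circ$, $\Omega=E\xi_s\xi_s'$ and $u=\lambda^\circ-b\theta_0^\circ$. By Lemma A.6, we may assume $\|v_t\|\le t^{-1/2}\log^2t$, after altering finitely many forecasts almost surely. Since $\beta_0\dot h_{s-1}(\theta_0)=\dot h_s(\theta_0)-z_s(\theta_0)$, the analogue of (A.8) is

$$
\lambda'z_s(\tilde\theta_t)/h_s-b=\xi_s'u+b(X_s-\xi_s)'v_t+\tilde O(t^{-1}).
$$

Repeat the derivation of (A.9) with the regressors $z_s^\circ(\theta)/h_s(\theta)$. The subgradient becomes
$$
\sum_{s\le t}\xi_s\psi_s+tf\big[\Omega u+bE\{\xi_s(X_s-\xi_s)'\}v_t\big]+\tilde O(t^{1/4}).
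$$
The same convexity argument gives

$$
p_{t+1}-\tau=fbX_{t+1}'v_t-\xi_{t+1}'\Omega^{-1}\Big\{\frac1t\sum_{s\le t}\xi_s\psi_s+fbE(\xi_sX_s')v_t\Big\}+\tilde O(t^{-3/4}). \tag{A.10}
$$

Truncate $\pi_t=p_t-\tau$ as before, and put $d_t=H_t-H_t^0$. Then

$$
(H_t-\tau)(H_{t-2}-\tau)-\psi_{t-2}(\psi_t+\pi_t)=\psi_{t-2}(d_t-\pi_t)+d_{t-2}(H_t-\tau-\pi_t)+d_{t-2}\pi_t .
$$

The first two terms are martingale differences with variance $\lesssim t^{-1/2}$. The last has $L^1$ norm $\lesssim1/t$. The statistic therefore equals $L^{-1/2}\sum\psi_{t-2}(\psi_t+\pi_t)+o_p(1)$.

By Lemma A.6 and Doob's inequality, we may replace $v_t$ in (A.10) by $(tJ)^{-1}\sum_{s\le t}X_s\upsilon_s$, with error $o_p(R^{-1/2})$ uniformly over the window. The coefficients of $X_{t+1}$ and $\xi_{t+1}$ then have $L^2$ norm $O(R^{-1/2})$. Over a block of length $\lceil R^{1/2}\rceil$, they vary by $O(R^{-3/4})$ in $L^2$.

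The mean ergodic theorem on each block allows us to replace $\psi_{t-2}X_t$ and $\psi_{t-2}\xi_t$ by their means. These means are $\mu$ and zero, because $\xi_t$ depends only on $\eta_{t-1}$ when $\gamma_0>0$. The statistic is thus

$$
\frac1{\sqrt L}\Big\{\sum_{t=R+1}^{R+L}\psi_{t-2}\psi_t+fb\,\mu'J^{-1}\sum_{s=1}^{R+L-1}\zeta_sX_s\upsilon_s\Big\}+o_p(1),\qquad\zeta_s=\sum_{t=\max(R,s)}^{R+L-1}\frac1t .
$$

As in West (1996), Riemann sums give
$$
L^{-1}\sum_{s>R}\zeta_s\to\Lambda,\qquad L^{-1}\sum_s\zeta_s^2\to2\Lambda,\qquad\Lambda=1-c^{-1}\log(1+c).
$$
Also $E\psi_s\upsilon_s=\delta\kappa_{1r}$ and $E\upsilon_s^2=\delta^2\kappa_{2r}$. The martingale central limit theorem yields the stated limit.

It remains to show that $\mu\ne0$. By (3.2), the first coordinate $X_{t,1}$ lies in $[0,1/\alpha_{0+}]$ and has a positive mean $\bar x$. Moreover

$$
\mu_1=\varrho_0^2\,\mathrm{Cov}\{\mathrm I(T(\eta_t)\le b),\phi(\eta_t)\},\qquad\phi(x)=\frac{(x^+)^\delta+\beta_0\bar x}{a_0(x)}.
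$$

The function $\phi$ increases strictly to $\bar x$ on $(-\infty,0]$ and is at least $\bar x$ on $[0,\infty)$. Since $b<0$, its values on $\{T(x)\le b\}$ are strictly smaller than its values elsewhere. Hence $\mu_1<0$.

Under the true quantiles the limiting variance is $\tau^2(1-\tau)^2$. If $\mathcal V\ne0$, the two limit laws differ, so $\liminf D(R,R+L)>0$. $\square$
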